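# The Dimensional Cost of Relative Entropy Asymmetry in Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Given a reference measure $Q$, empirical risk minimization can be regularized by the relative entropy $\mathsf D(P\|Q)$ (Type-I) or by $\mathsf D(Q\|P)$ (Type-II). This paper determines how well Type-II regularization can learn when all its parameters are chosen optimally. For convex Lipschitz losses on the unit ball of $\mathbb R^d$ and $n$ data points, the best worst-case excess risk is of order $\min\{1,d/n\}+1/\sqrt n$, whereas Type-I is known to attain $1/\sqrt n$ in every dimension. The lower bound holds for every reference measure, for every restriction of the set of models, and for all regularization factors simultaneously. It also holds for the mean of the solution. Two further limits are established. A monotone transformation of the empirical risk can close the gap only if its distortion is exponential in $d$. An $f$-divergence regularizer can be tuned to learn at a dimension-free rate if and only if it forces absolute continuity with respect to $Q$. The main tool is a family of convex losses whose empirical minimizers can be placed on any separated set.

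## I. Introduction

Empirical risk minimization (ERM) is often regularized by optimizing over probability measures on the models and penalizing the deviation from a reference measure. Relative entropy regularization (ERM-RER) comes in two forms. Type-I yields the Gibbs measure, whose properties and generalization error are well understood [2], [3]. Type-II exchanges the arguments of the relative entropy and was studied by Daunas, Esnaola, Perlaza and Poor [1]. They derived its solution, bounded its expected empirical risk, and showed that each type becomes the other after a transformation of the empirical risk. Solutions and generalization identities for other $f$-divergences appear in [4]–[6].

### A. Motivation

The results of [1] suggest that the two types might be equally capable. A two-dimensional experiment there shows comparable test errors, with a smaller generalization gap for Type-II. The choice of the regularization factor is left open, and the reference measure is identified as a strong inductive bias. This raises the question of whether some reference measure and some regularization factor make Type-II as good as Type-I. An example with a badly chosen reference measure cannot answer it.

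Convex Lipschitz losses are a natural test, because regularization is essential for them. A quadratic penalty gives excess risk $O(1/\sqrt n)$ in every dimension [7], [8], and so does Type-I with a Gaussian reference measure [9]. Without regularization, Feldman [10] showed that some empirical minimizers have excess risk of order $\min\{1,d/n\}$. Carmon, Livni and Yehudayoff [11] proved an upper bound of order $d/n+1/\sqrt n$, up to a logarithm. The closest earlier result is due to Burla and Livni [12]: in dimension $d=6n$, every empirical minimizer over the ball can overfit.

These lower bounds do not settle the question. Their overfitting models occupy specific positions, and the support of the reference measure may simply exclude those positions. Even a fine net of the ball need not contain any of them.

### B. Contributions

Theorem 1 answers the question in the negative and gives the exact cost. With the best reference measure and the best regularization factor, a small excess risk $\epsilon$ requires $\Theta(d/\epsilon+1/\epsilon^2)$ data points for Type-II, against $O(1/\epsilon^2)$ for Type-I. Corollary 1 extends the failure of all exact empirical minimizers from the ball to every closed subset of it. Theorem 2 shows that the exponential transformation of the empirical risk in [1] cannot be replaced by one of subexponential distortion. Theorem 3 characterizes the $f$-divergences that allow dimension-free learning.

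Section II formulates the problem. Section III presents the main result, and Section IV constructs the data distribution behind it. Sections V and VI treat transformed risks and $f$-divergences. Section VII discusses the scope of the results.

## II. Empirical Risk Minimization with Convex Losses

Let the set of models $\mathcal M$ be the closed Euclidean unit ball of $\mathbb R^d$. Let $\mathcal G$ be the set of convex $1$-Lipschitz functions $g:\mathcal M\to[0,2]$. A data point is identified with the loss function in $\mathcal G$ that it induces. This is a single learning problem in the format of [1]: the patterns are the elements of $\mathcal G$, the model $\theta$ assigns the label $g(\theta)$ to the pattern $g$, all true labels are zero, and the loss is the absolute error.

A dataset $z=(z_1,\dots,z_n)$ consists of independent draws from a probability measure $\mu$ on $\mathcal G$. The empirical risk, the population risk and the excess risk are
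$$
\mathsf L_z(\theta)=\frac1n\sum_{i=1}^n z_i(\theta),\qquad
\mathsf L_\mu(\theta)=\int g(\theta)\,\mathrm d\mu(g),\qquad
\mathsf E_\mu(\theta)=\mathsf L_\mu(\theta)-\min_{\mathcal M}\mathsf L_\mu .
$$
For a probability measure $P$ on $\mathcal M$, let $\mathsf R_z(P)=\int\mathsf L_z\,\mathrm dP$ and $\mathsf E_\mu(P)=\int\mathsf E_\mu\,\mathrm dP$. The *mean model* is $\bar\theta_P=\int\theta\,\mathrm dP(\theta)$. By convexity, $\mathsf E_\mu(P)\ge\mathsf E_\mu(\bar\theta_P)$. Hence every lower bound for the mean model also holds for a model sampled from $P$.

**Definition 1 (Design).** A *design* is a pair $(\mathcal S,Q)$, where $\mathcal S\subseteq\mathcal M$ is nonempty and closed, and $Q$ belongs to the set $\triangle(\mathcal S)$ of probability measures on $\mathcal S$. It may depend on $d$ and $n$, but not on $\mu$ or $z$.

### A. The Type-I ERM-RER Problem

For a regularization factor $\lambda>0$, the Type-I problem is to minimize $\mathsf R_z(P)+\lambda\mathsf D(P\|Q)$. The solution has $Q$-density proportional to $\exp(-\mathsf L_z/\lambda)$ [2]. Its excess risk is controlled by a result of Gopi, Lee and Liu.

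**Lemma 1 ([9]).** *Let $Q$ have Lebesgue density proportional to $\exp(-d\|\theta\|^2)$ on $\mathcal M$, and let $\lambda=\epsilon/d$ with $\epsilon>0$. For every $\mu$, the Type-I solution $P$ satisfies*
$$
\mathbb E[\mathsf E_\mu(P)]\le 2\epsilon+\frac{2}{\epsilon n}.
$$
*For $\epsilon=1/\sqrt n$, the bound equals $4/\sqrt n$.*

*Proof:* Theorem 2.2 of [9] concerns $a$-strongly convex losses whose pairwise differences are $G$-Lipschitz. It states that sampling with Lebesgue density proportional to $\exp(-k\mathsf L_z)$ gives expected excess risk at most $G^2/(an)+d/k$. Apply it to the losses $g+\epsilon\|\cdot\|^2$, with $a=2\epsilon$, $G=2$ and $k=d/\epsilon$. Removing the added term costs at most $\epsilon$. ∎

### B. The Type-II ERM-RER Problem

For a continuous function $\mathsf W:\mathcal S\to\mathbb R$, consider
$$
\min_{P\in\triangle(\mathcal S):\,Q\ll P}\ \int\mathsf W\,\mathrm dP+\lambda\,\mathsf D(Q\|P). \tag{1}
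$$
The Type-II problem is the case $\mathsf W=\mathsf L_z$. Other choices of $\mathsf W$ are used in Section V.

**Lemma 2.** *Let $w_0=\min_{\mathcal S}\mathsf W$. Let $\eta$ be the smallest nonnegative real for which*
$$
p=\frac{\lambda}{\eta+\mathsf W-w_0} \tag{2}
$$
*satisfies $\int p\,\mathrm dQ\le1$. The solutions to (1) are exactly the probability measures $pQ+\nu$, where $\nu$ is a nonnegative measure carried by the minimizers of $\mathsf W$ on $\mathcal S$. If $\eta>0$, then $\nu=0$. Every solution satisfies $\int\mathsf W\,\mathrm dP\le w_0+\lambda$.*

*Proof:* See Appendix B. ∎

For $\mathcal S=\operatorname{supp}Q$, Lemma 2 returns the measure of [1, Theorem 1] whenever that measure is defined. For larger $\mathcal S$, the collapse onto $\operatorname{supp}Q$ asserted in [1] can fail. For instance, if $\mathcal S=[-1,1]$, $Q=\delta_0$, $\mathsf L_z(\theta)=1-\theta$ and $\lambda<1$, the solution is $\lambda\delta_0+(1-\lambda)\delta_1$. Singular parts of this kind are classical [13], [14]. Since $\mathcal S$ is arbitrary, the results below cover both the measure of [1] and the optimizer over the whole ball.

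## III. The Excess Risk of the Type-II ERM-RER Solution

The main result is stated in terms of the rate
$$
r(d,n)=\min\Big\{1,\frac dn\Big\}+\frac1{\sqrt n}.
$$

**Theorem 1.** *There exist absolute constants $c,C>0$ such that the following holds for all $d$ and $n$.*

*(a) For every design, there exists a finitely supported $\mu$ such that, with probability at least $1/3$, simultaneously for all $\lambda>0$, every Type-II solution $P$ satisfies*
$$
\mathsf E_\mu(\bar\theta_P)\ge c\,r(d,n).
$$

*(b) Let $\mathcal S$ be a finite $(1/n)$-net of $\mathcal M$, let $Q$ be uniform on $\mathcal S$, and let $\lambda=1/n$. For every $\mu$, the Type-II solution $P$ satisfies*
$$
\mathbb E[\mathsf E_\mu(P)]\le C\,r(d,n).
$$

Part (a) covers every rule for choosing $\lambda$, including rules that know both $z$ and $\mu$. Its proof rests on one property of (2): a set of very small $Q$-measure can receive substantial mass only if it contains almost exact empirical minimizers. To state this property, let $\omega_z=\max_{\mathcal S}\mathsf L_z-\min_{\mathcal S}\mathsf L_z$.

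**Definition 2 (Diffuse Measures).** Fix a design, a dataset and $\gamma\in(0,1]$. A Borel set $\mathcal B\subseteq\mathcal S$ is *$\gamma$-suboptimal* if $\omega_z>0$ and $\mathsf L_z\ge\min_{\mathcal S}\mathsf L_z+\gamma\omega_z$ on $\mathcal B$. A measure $P\in\triangle(\mathcal S)$ is *$(\gamma,q)$-diffuse* if $P(\mathcal B)\le1/200$ for every $\gamma$-suboptimal set $\mathcal B$ with $Q(\mathcal B)\le q$.

A function $\varphi:[0,2]\to\mathbb R$ is said to have *distortion at most $\Delta$* if all its difference quotients lie in $[s,\Delta s]$ for some $s>0$. The identity has distortion one.

Four lemmas are needed for the proof of Theorem 1.

**Lemma 3.** *Let $\varphi$ have distortion at most $\Delta$. For every $\lambda>0$, every solution $P$ to (1) with $\mathsf W=\varphi\circ\mathsf L_z$ satisfies $P(\mathcal B)\le(\Delta/\gamma)\,Q(\mathcal B)$ for all $\gamma$-suboptimal sets $\mathcal B$.*

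*Proof:* On $\mathcal S$, it holds that $\mathsf W-w_0\le\Delta s\omega_z$. Thus $\int p\,\mathrm dQ\le1$ implies $\lambda\le\eta+\Delta s\omega_z$. On $\mathcal B$, it holds that $\mathsf W-w_0\ge\gamma s\omega_z>0$. Hence $\nu(\mathcal B)=0$, and on $\mathcal B$,
$$
p\le\frac{\eta+\Delta s\omega_z}{\eta+\gamma s\omega_z}\le\frac\Delta\gamma .\qquad ∎
$$

The second lemma is the central step.

**Lemma 4.** *Let $m$ be a multiple of $4$ with $8\le m\le\min\{4n,d/400\}$. For every design, there exists a finitely supported $\mu$ such that, with probability at least $1/3$, every $(2^{-35m},e^{-d/8})$-diffuse measure $P$ satisfies*
$$
\mathsf E_\mu(\bar\theta_P)\ge10^{-6}\,\frac mn .
$$

*Proof:* See Section IV. ∎

The third lemma is the usual two-point bound, arranged to hold for all $\lambda$ at once.

**Lemma 5.** *For every design, there exists $\mu$ supported on two affine functions such that, with probability at least $1/3$, every Type-II solution $P$, for every $\lambda>0$, satisfies $\mathsf E_\mu(\bar\theta_P)\ge1/(5\sqrt n)$. The same holds for every regularizer that vanishes at $P=Q$ and is positive elsewhere.*

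*Proof:* See Appendix C. ∎

The fourth lemma serves only to show that the lower bound is sharp. It follows the Bregman decomposition of [11], with chaining in place of a single net to avoid a logarithm.

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. For every $\mu$, there exists a random variable $\zeta$ with $\mathbb E[\zeta]\le C_0(d/n+1/\sqrt n)$ such that, for all $\theta\in\mathcal M$,*
$$
\mathsf E_\mu(\theta)\le2\big(\mathsf L_z(\theta)-\min_{\mathcal M}\mathsf L_z\big)+\zeta .
$$

*Proof:* See Appendix D. ∎

*Proof of Theorem 1:* (a) Suppose that $n\ge2$ and $d\ge3200$, and set
$$
m=4\min\{n,\lfloor d/1600\rfloor\}. \tag{3}
$$
This value is admissible in Lemma 4, and $m/n\ge\min\{1,d/n\}/800$. Since $d\ge400m$ and $m\ge8$, every $\Delta\le e^{d/16}$ satisfies
$$
\Delta\,2^{35m}e^{-d/8}\le e^{(35\log2-25)m}\le e^{-5.8}<\tfrac1{200}. \tag{4}
$$
By Lemma 3 with $\Delta=1$, all Type-II solutions are $(2^{-35m},e^{-d/8})$-diffuse. Lemma 4 then gives the lower bound $10^{-9}\min\{1,d/n\}$, while Lemma 5 gives $1/(5\sqrt n)$. Choose the distribution with the larger bound. If $n=1$ or $d<3200$, then $r(d,n)\le3201/\sqrt n$, and Lemma 5 suffices.

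(b) Lemma 2 gives $\mathsf R_z(P)\le\min_{\mathcal M}\mathsf L_z+2/n$. Integrating the inequality of Lemma 6 against $P$ yields $\mathsf E_\mu(P)\le4/n+\zeta$. Since also $\mathsf E_\mu\le2$, the claim follows. ∎

By Lemma 1 and Theorem 1, Type-II attains the rate $1/\sqrt n$ of Type-I exactly when $d=O(\sqrt n)$. A comparison in low dimension therefore cannot reveal the gap.

A point mass at a minimizer of $\mathsf L_z$ over $\mathcal S$ is diffuse for all parameters. Lemma 4 with (3) thus gives the following consequence for unregularized ERM.

**Corollary 1.** *Let $n\ge2$ and $d\ge3200$. For every nonempty closed set $\mathcal S\subseteq\mathcal M$, there exists $\mu$ such that, with probability at least $1/3$, every minimizer of $\mathsf L_z$ over $\mathcal S$ has excess risk at least $10^{-9}\min\{1,d/n\}$.*

No fixed constraint, convex or not, can replace the quadratic penalty, whatever the rule for breaking ties.

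## IV. Construction of the Data Distribution

Let $\Pi$ be the set of empirical distributions of at most $m$ symbols from $\{1,\dots,m\}$:
$$
\Pi=\{k/\|k\|_1:\ k\in\{0,1,2,\dots\}^m,\ 1\le\|k\|_1\le m\}.
$$
It contains the uniform distribution. Its size $N$ satisfies $m\le N\le\binom{2m}{m}\le4^m$. Given functions $g_1,\dots,g_m$ and $\pi\in\Pi$, write $g_\pi=\sum_j\pi_jg_j$.

The next lemma shows that $m$ convex losses suffice to place the minimizers of all $N$ mixtures on a prescribed set.

**Lemma 7.** *Let $m\ge8$, and let $\mathcal V\subseteq\mathcal M$ consist of $N$ points at pairwise distance at least $1/4$. There exist a bijection $\pi\mapsto v_\pi$ from $\Pi$ to $\mathcal V$ and functions $g_1,\dots,g_m\in\mathcal G$ such that, for all $\pi\in\Pi$ and $\theta\in\mathcal M$,*
$$
g_\pi(\theta)-g_\pi(v_\pi)\ \ge\ 2^{-32m}\|\theta-v_\pi\|^2+\frac1{12}\sum_{j=1}^m\pi_j\operatorname{dist}(\theta,\mathcal K_j)^2, \tag{5}
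$$
*where $\mathcal K_j=\operatorname{conv}\{v_{\pi'}:\pi'\in\Pi,\ \pi'_j>0\}$.*

*Proof:* See Appendix E. ∎

Two ideas in this lemma are borrowed. Penalizing a model only through symbols absent from the sample comes from [10]. Using a linear term to identify the sample, and a shared convex function to steer the minimizer, comes from [12]. The new point is that $\mathcal V$ needs no structure beyond separation. Both $\Pi$ and $\mathcal V$ are projected onto lines and matched in increasing order, and an increasing matching is always induced by a convex function, as in [15, Section 24].

This freedom allows $\mathcal V$ to be chosen inside $\mathcal S$, in a region to which $Q$ gives exponentially small mass. Throughout this section, $\rho=1/200$.

**Lemma 8.** *Let $d\ge400m$, and suppose that every unit vector is within distance $\rho$ of $\mathcal S$. There exist a unit vector $u$, a set $\mathcal V\subseteq\mathcal S$ of $N$ points, and unit vectors $(x_v)_{v\in\mathcal V}$ such that, for all distinct $v,v'\in\mathcal V$,*
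$$
Q\big(\{\theta:\langle u,\theta\rangle>\tfrac12\}\big)\le e^{-d/8},\qquad
\big|\langle u,v\rangle-\tfrac45\big|\le\rho,\qquad
\langle x_v,v-v'\rangle\ge0.29 . \tag{6}
$$

*Proof:* See Appendix F. ∎

*Proof of Lemma 4:* Suppose first that some unit vector $a$ is at distance more than $\rho$ from $\mathcal S$. Let $\mu$ be the point mass at $g(\theta)=1-\langle a,\theta\rangle$, whose minimum on $\mathcal M$ is zero. On $\mathcal S$, it holds that $g(\theta)\ge\|\theta-a\|^2/2>\rho^2/2$. Since $g$ is affine and $m\le4n$, every $P\in\triangle(\mathcal S)$ satisfies $\mathsf E_\mu(\bar\theta_P)\ge\rho^2/2\ge10^{-6}m/n$.

Otherwise, take $u$ and $\mathcal V$ from Lemma 8, and $g_1,\dots,g_m$ from Lemma 7. Under $\mu$, a data point equals $g_j$ with probability $1/(4n)$ for each symbol $j$, and it is the zero function with the remaining probability. The proof has three parts.

*1) The dataset.* The number $k$ of data points that carry a symbol is binomial with mean $m/4\ge2$. Thus $\Pr(k=0)\le e^{-2}$, and Markov's inequality gives $\Pr(k>m/2)\le1/2$. With probability at least $1/3$, therefore, $1\le k\le m/2$. Fix such a dataset. Let $\pi\in\Pi$ be the empirical distribution of its symbols, and let $v=v_\pi$. Then $\mathsf L_z=(k/n)g_\pi$. By (5), the point $v\in\mathcal S$ is the unique minimizer of $\mathsf L_z$. Moreover, $0<\omega_z\le2k/n$.

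*2) The mean model.* Let $P$ be diffuse as in the statement, and let
$$
\mathcal B=\{\theta\in\mathcal S:\ \langle u,\theta\rangle>\tfrac12,\ \|\theta-v\|>\rho\}.
$$
By (5), on $\mathcal B$,
$$
\mathsf L_z-\mathsf L_z(v)\ge\frac kn2^{-32m}\rho^2\ge2^{-32m}\frac{\rho^2}{2}\,\omega_z\ge2^{-35m}\omega_z .
$$
Also $Q(\mathcal B)\le e^{-d/8}$ by (6). Hence $P(\mathcal B)\le\rho$.

Let $s=P(\{\theta:\langle u,\theta\rangle\le1/2\})$. All mass outside this half-space and outside $\mathcal B$ lies within distance $\rho$ of $v$. Consequently,
$$
\|\bar\theta_P-v\|\le2s+3\rho
$$
and
$$
\langle u,\bar\theta_P\rangle\le\frac s2+\rho+(1-s)\Big(\frac45+2\rho\Big)\le\frac45+3\rho-\frac{3s}{10}.
$$
Let $y\in\operatorname{conv}(\mathcal V\setminus\{v\})$. If $s\le1/10$, then (6) gives $\langle x_v,\bar\theta_P-y\rangle\ge0.29-0.215$. If $s>1/10$, then (6) gives $\langle u,y-\bar\theta_P\rangle\ge0.795-0.785$. In both cases,
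$$
\operatorname{dist}\big(\bar\theta_P,\operatorname{conv}(\mathcal V\setminus\{v\})\big)\ge\tfrac1{100}. \tag{7}
$$

*3) The excess risk.* At least $m/2$ symbols $j$ have $\pi_j=0$. For each of them, $\mathcal K_j\subseteq\operatorname{conv}(\mathcal V\setminus\{v\})$. The population risk equals $\frac m{4n}g_{\pi^\circ}$, where $\pi^\circ\in\Pi$ is uniform. Applying (5) to $\pi^\circ$ and using (7) yields
$$
\mathsf E_\mu(\bar\theta_P)\ge\frac m{4n}\cdot\frac1{12}\cdot\frac12\cdot10^{-4}\ge10^{-6}\,\frac mn .\qquad ∎
$$

In the second case of this proof, the population minimizer $v_{\pi^\circ}$ belongs to $\mathcal S$. The failure then occurs even though the best model is available to the learner.

## V. Interplay Between the Asymmetry and Transformations of the Empirical Risk

In [1, Theorem 3], the Type-I solution is recovered from a Type-II problem by exponentiating the empirical risk. The next theorem shows that exponential distortion is necessary, even if the transformation depends on the data and only the excess risk is to be matched.

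**Theorem 2.** *(a) Let $n\ge2$ and $d\ge3200$. For every design, there exists $\mu$ such that the following holds with probability at least $1/3$. For all $\varphi$ of distortion at most $e^{d/16}$ and all $\lambda>0$, every solution $P$ to (1) with $\mathsf W=\varphi\circ\mathsf L_z$ satisfies*
$$
\mathsf E_\mu(\bar\theta_P)\ge10^{-9}\min\{1,d/n\}.
$$

*(b) For every $\epsilon>0$, there exist a design, a function $\varphi$ of distortion at most $e^{2d/\epsilon}$, and a data-dependent $\lambda$ for which $\mathbb E[\mathsf E_\mu(P)]\le4\epsilon$ for all $\mu$ and all $n\ge\epsilon^{-2}$.*

*Proof:* Part (a) follows from Lemma 3, (3), (4) and Lemma 4. For part (b), take $\mathcal S=\mathcal M$, the measure $Q$ of Lemma 1, and the transformation of [1], namely $\varphi(t)=e^{td/\epsilon}$. Let $\lambda=(\int\mathsf W^{-1}\mathrm dQ)^{-1}$. Then $\eta=w_0>0$ in Lemma 2, so the solution is the Gibbs measure of Lemma 1. ∎

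## VI. Regularization by Other $f$-Divergences

One motivation for Type-II in [1] is to reach models outside the support of $Q$. This section shows that no strictly convex differentiable $f$ can permit this and also learn at a dimension-free rate.

Let $f:(0,\infty)\to\mathbb R$ be strictly convex and differentiable, normalized by $f(1)=f'(1)=0$. Set $f(0)=\lim_{x\to0^+}f(x)$ and $\sigma=\lim_{x\to\infty}f'(x)\in(0,\infty]$. For a measure with Lebesgue decomposition $P=pQ+P_{\mathrm s}$, let
$$
\mathsf D_f(P\|Q)=\int f(p)\,\mathrm dQ+\sigma P_{\mathrm s}(\mathcal S), \tag{8}
$$
with $\infty\cdot0=0$. Singular mass is forbidden exactly when $\sigma=\infty$. Consider the problem
$$
\min_{P\in\triangle(\mathcal S)}\ \mathsf R_z(P)+\lambda\,\mathsf D_f(P\|Q). \tag{9}
$$

**Theorem 3.** *(a) If $\sigma=\infty$, then for all $d$ and $n$ there exist a design and a data-dependent $\lambda$ such that the solution to (9) satisfies $\mathbb E[\mathsf E_\mu(P)]\le3/\sqrt n$ for every $\mu$.*

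*(b) If $\sigma<\infty$, then for every $n\ge2$, all sufficiently large $d$, and every design, there exists $\mu$ with the following property. With probability at least $1/3$, every solution to (9), for every $\lambda>0$, satisfies $\mathsf E_\mu(\bar\theta_P)\ge4\cdot10^{-6}$.*

*(c) If $\sigma<\infty$ and $\sigma-f'(x)=O(x^{-a})$ for some $a>0$, then Theorem 1 holds for (9), with $c$ depending on $f$ and with a sufficiently small fixed $\lambda$ in its part (b).*

*Proof:* See Appendix G. ∎

Part (c) applies to the squared Hellinger divergence, with $a=1/2$, and to the Jensen–Shannon divergence, with $a=1$.

## VII. Final Remarks

For convex Lipschitz losses, reversing the relative entropy adds a term of order $\min\{1,d/n\}$ to the best worst-case excess risk. The term survives every choice of reference measure, set of models and regularization factor, as well as averaging of the solution. Type-I can trade empirical risk against prior mass across exponentially many scales. By Lemma 3, Type-II can move substantial mass to an exponentially unlikely region only by nearly minimizing the empirical risk there.

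The absolute constants have not been optimized. The data distribution is chosen with knowledge of the design, so reference measures that are learned from data, or drawn at random after $\mu$ is fixed, are not covered. The curvature in (5) is exponentially small. The lower bounds therefore do not address measures that optimize the objective only to inverse-polynomial accuracy. In particular, the result of [12] on $n^{-3/2}$-approximate minimizers over the ball does not follow from Corollary 1.

## Appendix A: Preliminaries

The following facts about Moreau envelopes [16] are used. Let $F$ be a closed convex function with nonempty compact domain, and let $t>0$. The function
$$
\theta\mapsto\min_y\Big\{F(y)+\frac t2\|\theta-y\|^2\Big\}
$$
is convex and differentiable. Its gradient is $t(\theta-y^\star)$, where $y^\star$ is the minimizer, and this vector is a subgradient of $F$ at $y^\star$. One example is half the squared distance to a compact convex set.

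**Lemma 9.** *Given $N\ge2$ points of a Euclidean space at pairwise distance at least $a$, there is a vector $e$ with $\|e\|\le1$ whose inner products with these points differ pairwise by at least $aN^{-3}$.*

*Proof:* Choose an orthonormal basis of the span of the differences, whose dimension is $k<N$. Let the coordinates of $e$ in this basis be independent and uniform on $[-k^{-1/2},k^{-1/2}]$. Each difference $x$ has a coordinate of magnitude at least $ak^{-1/2}$. Given the other coordinates of $e$, the variable $\langle e,x\rangle$ is uniform on an interval of length at least $2a/k$. Hence $\Pr(|\langle e,x\rangle|<aN^{-3})\le N^{-2}$. There are fewer than $N^2$ pairs, so a union bound finishes the proof. ∎

## Appendix B: Proof of Lemma 2

The function $I(t)=\int\lambda(t+\mathsf W-w_0)^{-1}\mathrm dQ$ is continuous and strictly decreasing on $(0,\infty)$. It tends to zero at infinity and to $I(0)\in(0,\infty]$ at zero. Hence $\eta$ is well defined. If $\eta>0$, then $I(\eta)=1$. If $\eta=0$, then the minimizers of $\mathsf W$ form a $Q$-null set. The function $p$ is integrable and bounded away from zero, so $\log p$ is integrable.

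Let $Q\ll P$, with Lebesgue decomposition $P=\tilde pQ+P_{\mathrm s}$. Then $\mathsf D(Q\|P)=-\int\log\tilde p\,\mathrm dQ$, and the objective in (1) equals
$$
w_0-\eta-\lambda\int\log p\,\mathrm dQ+\lambda\int\Big(\frac{\tilde p}{p}-\log\frac{\tilde p}{p}\Big)\mathrm dQ+\int(\eta+\mathsf W-w_0)\,\mathrm dP_{\mathrm s}.
$$
The last two terms sum to at least $\lambda$. Equality holds if and only if $\tilde p=p$ almost surely and the last integral vanishes. These conditions describe exactly the stated measures. For each of them, $\int(\mathsf W-w_0)\,\mathrm dP\le\int(\eta+\mathsf W-w_0)\,p\,\mathrm dQ=\lambda$. ∎

## Appendix C: Proof of Lemma 5

Choose a unit vector $e$ with $\langle e,\bar\theta_Q\rangle\le0$. Let $z_i(\theta)=1-\xi_i\langle e,\theta\rangle$, where the $\xi_i$ are independent signs with mean $b=1/(5\sqrt n)$. Then $\mathsf E_\mu(\theta)=b(1-\langle e,\theta\rangle)$.

The relative entropy of one such sign with respect to a fair sign is at most $b^2$. By Pinsker's inequality,
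$$
\Pr\Big(\sum_i\xi_i\le0\Big)\ge\frac12-\sqrt{\frac{nb^2}2}>\frac13 .
$$
If the sum is zero, then $\mathsf L_z$ is constant and $P=Q$. If it is negative, optimality gives $\mathsf R_z(P)\le\mathsf R_z(Q)$, that is, $\langle e,\bar\theta_P\rangle\le\langle e,\bar\theta_Q\rangle$. In both cases, $\mathsf E_\mu(\bar\theta_P)\ge b$. ∎

## Appendix D: Proof of Lemma 6

Replace each $g$ by its Moreau envelope with $t=n$. On $\mathcal M$, this changes $g$ by at most $1/(2n)$, which can be absorbed in $\zeta$. The subgradient inequality gives
$$
n\|\theta-y^\star\|^2\le g(\theta)-g(y^\star)\le\|\theta-y^\star\|.
$$
The losses may thus be assumed differentiable, with gradients of norm at most one on $\mathcal M$.

Let $\theta^\star$ minimize $\mathsf L_\mu$ on $\mathcal M$, and define
$$
b_g(\theta)=g(\theta)-g(\theta^\star)-\langle\nabla g(\theta^\star),\theta-\theta^\star\rangle .
$$
This function is nonnegative and $2$-Lipschitz, and it vanishes at $\theta^\star$. Let $b$ and $\hat b$ be its population and empirical averages.

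For $k\ge1$, cover $\mathcal M$ by at most $(3\cdot2^k)^d$ closed balls of radius $2^{-k}$ centered in $\mathcal M$. In the intersection of each ball with $\mathcal M$, select a minimizer of $b$. Let $a_k(\theta)$ be the point selected in a ball containing $\theta$, and let $a_0(\theta)=\theta^\star$. For all $k\ge0$,
$$
\|a_k(\theta)-\theta\|\le2^{1-k},\qquad b(a_k(\theta))\le b(\theta).
$$
For $k\ge1$, the increment $X_k(g)=b_g(a_k(\theta))-b_g(a_{k-1}(\theta))$ satisfies $|X_k|\le\beta_k:=12\cdot2^{-k}$. Since $b_g\ge0$, it also satisfies $\mathbb E[X_k^2]\le2\beta_kb(\theta)$. As $\theta$ varies, at most $(3\cdot2^k)^{2d}$ different functions $X_k$ occur.

Let $t_k=1/(4k(k+1)\beta_k)$, and let $\hat X_k$ be the empirical average of $X_k$. Set
$$
Y_k=\mathbb E[X_k]-\hat X_k-t_k\mathbb E[X_k^2],\qquad M_k=\max_\theta Y_k .
$$
The inequality $e^{-x}\le1-x+x^2$, valid for $|x|\le1$, gives $\mathbb E[e^{nt_kY_k}]\le1$. By Jensen's inequality,
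$$
\mathbb E[M_k]\le\frac{2d\log(3\cdot2^k)}{nt_k}=\frac{96\,d}{n}\,k(k+1)2^{-k}\log(3\cdot2^k).
$$
As $|M_k|\le3\beta_k$, the series $M=\sum_kM_k$ converges absolutely, and $\mathbb E[M]=O(d/n)$. Telescoping gives
$$
b(\theta)-\hat b(\theta)\le M+\sum_k2t_k\beta_k\,b(\theta)=M+\tfrac12b(\theta).
$$
Hence $b\le2\hat b+2M$.

Finally, let $\xi=\nabla\mathsf L_z(\theta^\star)-\nabla\mathsf L_\mu(\theta^\star)$, so that $\mathbb E\|\xi\|\le1/\sqrt n$. Optimality of $\theta^\star$ gives $\ell(\theta):=\langle\nabla\mathsf L_\mu(\theta^\star),\theta-\theta^\star\rangle\ge0$. Therefore,
$$
\mathsf E_\mu(\theta)=b(\theta)+\ell(\theta)\le2\big(\hat b(\theta)+\ell(\theta)\big)+2M\le2\big(\mathsf L_z(\theta)-\mathsf L_z(\theta^\star)\big)+4\|\xi\|+2M .\qquad ∎
$$

## Appendix E: Proof of Lemma 7

The proof first builds the bijection, then a convex function that induces it, and finally the losses.

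*1) The bijection.* Distinct elements of $\Pi$ differ by at least $m^{-2}\ge N^{-2}$ in some coordinate. The points of $\mathcal V$ are also $N^{-2}$-separated. Let $\tau=N^{-5}$. Lemma 9 provides $w\in\mathbb R^m$ and $e\in\mathbb R^d$, both of norm at most one, and enumerations $\pi^1,\dots,\pi^N$ of $\Pi$ and $v_1,\dots,v_N$ of $\mathcal V$, such that
$$
\langle w,\pi^{i+1}-\pi^i\rangle\ge\tau,\qquad\langle e,v_{i+1}-v_i\rangle\ge\tau .
$$
Set $v_{\pi^i}=v_i$, and define
$$
t_i=\tfrac\tau4\langle w,\pi^i\rangle,\qquad y_i=v_i-t_ie,\qquad s_i=\langle e,y_i\rangle .
$$
Since $|t_i|\le\tau/4$, it follows that
$$
\|y_i\|\le\tfrac32,\qquad t_{i+1}-t_i\ge\tfrac{\tau^2}4,\qquad s_{i+1}-s_i\ge\tfrac\tau2 .
$$

*2) The shared convex function.* Let $h_1=0$ and $h_{l+1}=h_l+\frac12(t_l+t_{l+1})(s_{l+1}-s_l)$. For fixed $i$, the increment of $h_l-t_is_l$ from $l$ to $l+1$ equals
$$
(s_{l+1}-s_l)\Big(\frac{t_l+t_{l+1}}2-t_i\Big).
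$$
With $\kappa=\tau^3/16$, this is at least $\kappa$ for $l\ge i$ and at most $-\kappa$ for $l<i$. Hence
$$
h_l-t_is_l\ge h_i-t_is_i+\kappa\qquad\text{for all }l\ne i. \tag{10}
$$
With $\alpha$ ranging over the probability vectors of length $N$, define
$$
H(\theta)=\min_\alpha\Big\{\sum_l\alpha_lh_l+\frac12\Big\|\theta-\sum_l\alpha_ly_l\Big\|^2\Big\}.
$$
This is the Moreau envelope of a polyhedral convex function with domain $\operatorname{conv}\{y_l\}$. Thus $H$ is convex and differentiable, and $\|\nabla H\|\le3$ on $\mathcal M$.

Let $\Phi_i(\theta)=H(\theta)-t_i\langle e,\theta\rangle$. Completing the square and using $v_i=y_i+t_ie$ gives
$$
\Phi_i(\theta)=\min_\alpha\Big\{\sum_l\alpha_l(h_l-t_is_l)+\frac12\Big\|\theta-v_i-\sum_l\alpha_l(y_l-y_i)\Big\|^2\Big\}-\frac{t_i^2\|e\|^2}2 .
$$
By (10), at $\theta=v_i$ the minimum is attained at $\alpha_i=1$. For $\theta\in\mathcal M$, write $x=\|\theta-v_i\|\le2$ and $\beta=1-\alpha_i$. Since $\|\sum_l\alpha_l(y_l-y_i)\|\le3\beta$, inequality (10) yields
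$$
\Phi_i(\theta)-\Phi_i(v_i)\ge\min_{0\le\beta\le1}\Big\{\kappa\beta+\frac12(x-3\beta)_+^2\Big\}\ge\min\Big\{\frac{\kappa x}6,\frac{x^2}8\Big\}\ge\frac{\kappa x^2}{12}. \tag{11}
$$
The middle step separates the cases $\beta\ge x/6$ and $\beta<x/6$.

*3) The losses.* Each $\mathcal K_j$ is nonempty, because $\Pi$ contains the uniform distribution. Define
$$
g_j(\theta)=\frac16\Big(H(\theta)-\frac\tau4w_j\langle e,\theta\rangle+\frac12\operatorname{dist}(\theta,\mathcal K_j)^2\Big)+c_j,
$$
where $c_j$ is chosen so that $\min_{\mathcal M}g_j=0$. This function is convex, and its gradient has norm at most $(3+1+2)/6=1$ on $\mathcal M$. Hence $g_j\in\mathcal G$.

Up to an additive constant,
$$
6g_{\pi^i}=\Phi_i+\frac12\sum_j\pi^i_j\operatorname{dist}(\cdot,\mathcal K_j)^2 .
$$
The sum vanishes at $v_i$, because $v_i\in\mathcal K_j$ whenever $\pi^i_j>0$. Now (5) follows from (11) and $\kappa/72=N^{-15}/1152\ge2^{-30m-11}\ge2^{-32m}$. ∎

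## Appendix F: Proof of Lemma 8

Let $U$ be uniform on the unit sphere of $\mathbb R^k$, and let $\|\theta\|\le1$. The standard bound $\mathbb E[e^{t\langle U,\theta\rangle}]\le e^{t^2/(2k)}$ gives
$$
\Pr\big(\langle U,\theta\rangle>\tfrac12\big)\le e^{-k/8}. \tag{12}
$$
Integrating (12) against $Q$, with $k=d$, shows that some unit vector $u$ satisfies the first inequality in (6).

Draw $N$ independent uniform unit vectors orthogonal to $u$. Since $N^2e^{-(d-1)/8}\le16^me^{-49m}<1$, inequality (12) shows that some outcome $x_1,\dots,x_N$ has all pairwise inner products at most $1/2$. Each vector $\frac45u+\frac35x_i$ has norm one, so some $v_i\in\mathcal S$ lies within distance $\rho$ of it. Then $|\langle u,v_i\rangle-4/5|\le\rho$, and for $l\ne i$,
$$
\langle x_i,v_i-v_l\rangle\ge\tfrac35\cdot\tfrac12-2\rho=0.29 .\qquad ∎
$$

## Appendix G: Proof of Theorem 3

### A. Case $\sigma=\infty$

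Let $\hat\theta$ minimize $F=\mathsf L_z+\|\cdot\|^2/\sqrt n$ on $\mathcal M$. Strong convexity gives
$$
F(\theta)-F(\hat\theta)\ge\|\theta-\hat\theta\|^2/\sqrt n. \tag{13}
$$
The stability argument of [7], [8] runs as follows. Adding (13) for two datasets that differ in one point shows that their minimizers are within distance $1/\sqrt n$. Thus $\mathbb E[\mathsf L_\mu(\hat\theta)-\mathsf L_z(\hat\theta)]\le1/\sqrt n$. Since also $\mathbb E[\mathsf L_z(\hat\theta)]\le\min_{\mathcal M}\mathsf L_\mu+1/\sqrt n$, it follows that
$$
\mathbb E[\mathsf E_\mu(\hat\theta)]\le2/\sqrt n. \tag{14}
$$

It remains to make the solution to (9) concentrate near $\hat\theta$. Let $\epsilon=n^{-3/2}/8$. Let $\mathcal S=\{\theta_1,\theta_2,\dots\}$ be a finite $\epsilon$-net of $\mathcal M$, listed by nondecreasing norm. Starting from $q_1=1$, define recursively:

- $B_k=\max\{f(\epsilon),f(2/q_k)\}$;
- $T_k\ge1$ such that $f(x)\ge6B_kx/\epsilon^2$ for all $x\ge T_k$, which exists because $\sigma=\infty$;
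- $q_{k+1}=\min\{q_k/2,\ \epsilon/(4T_k)\}$.

Let $Q(\{\theta_k\})$ be proportional to $q_k$. Then $Q(\{\theta_k\})\ge q_k/2$ and $Q(\{\theta_l:l>k\})\le\epsilon/(2T_k)$.

Given $z$, let $k$ be the first index with $\|\theta_k-\hat\theta\|\le\epsilon$, and set $\lambda=\epsilon/B_k$. Since $\mathcal S$ is finite, (9) has a unique solution $P=pQ$. The measure $(1-\epsilon)\delta_{\theta_k}+\epsilon Q$ has density in $[\epsilon,2/q_k]$, so its divergence is at most $B_k$. Comparing $P$ with this measure gives
$$
\mathsf R_z(P)+\lambda\mathsf D_f(P\|Q)\le\mathsf L_z(\theta_k)+3\epsilon\le3 .
$$
Thus $\mathsf D_f(P\|Q)\le3B_k/\epsilon$, and the choice of $T_k$ gives $P(\{p\ge T_k\})\le\epsilon/2$. Hence $P(\{\theta_l:l>k\})\le\epsilon$, which implies $\int\|\theta\|^2\,\mathrm dP\le\|\theta_k\|^2+\epsilon$. As $F$ is $3$-Lipschitz,
$$
\int F\,\mathrm dP\le F(\theta_k)+4\epsilon\le F(\hat\theta)+7\epsilon .
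$$
By (13), $\int\|\theta-\hat\theta\|^2\,\mathrm dP\le1/n$. Therefore $\mathsf E_\mu(P)\le\mathsf E_\mu(\hat\theta)+1/\sqrt n$, and (14) proves part (a).

### B. Case $\sigma<\infty$

The following analogue of Lemma 3 is proved first. If $T>1$ and $(1+\gamma)f'(T)>\sigma$, then every solution $P=pQ+P_{\mathrm s}$ to (9) satisfies
$$
P(\mathcal B)\le T\,Q(\mathcal B)\qquad\text{for all $\gamma$-suboptimal sets }\mathcal B. \tag{15}
$$
Suppose that (15) fails for some $\mathcal B$. The restriction of $(p-T)_+Q+P_{\mathrm s}$ to $\mathcal B$ is then nonzero. Remove from $P$ a multiple of this restriction having small mass $t>0$. By convexity, the expression (8) decreases by at least $tf'(T)$. The removed mass can be put back in two ways.

First, place it at a minimizer of $\mathsf L_z$ on $\mathcal S$. This increases (8) by at most $t\sigma$, and the whole transfer lowers $\mathsf R_z$ by at least $t\gamma\omega_z$. Optimality of $P$ gives
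$$
\gamma\omega_z\le\lambda\big(\sigma-f'(T)\big).
$$
Second, spread it proportionally to $Q$ over $\mathcal A=\{p\le1\}$, which has positive $Q$-measure. This increases (8) by at most $tf'(1+t/Q(\mathcal A))=o(t)$, and the whole transfer raises $\mathsf R_z$ by at most $t\omega_z$. Letting $t\to0$ gives
$$
\lambda f'(T)\le\omega_z .
$$
The two inequalities imply $(1+\gamma)f'(T)\le\sigma$, a contradiction. This proves (15).

For part (b), take $m=4n$ and $\gamma=2^{-35m}$, and fix $T$ as above. If $d\ge400m$ and $Te^{-d/8}\le1/200$, then all solutions are $(\gamma,e^{-d/8})$-diffuse by (15), and Lemma 4 applies.

For part (c), the condition on $T$ holds as soon as $\sigma-f'(T)<\sigma\gamma/2$. With $\gamma=2^{-35m}$, the assumed decay allows $\log T$ to be at most $m$ times a constant that depends only on $f$. Hence there is $A\ge400$, depending only on $f$, such that all solutions are $(\gamma,e^{-d/8})$-diffuse whenever $m\ge8$ and $d\ge Am$. The lower bound follows from Lemmas 4 and 5 as in Theorem 1, with $m=4\min\{n,\lfloor d/(4A)\rfloor\}$.

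For the upper bound, use the design of Theorem 1(b). Compare the solution with $(1-\frac1n)\delta_\theta+\frac1nQ$, where $\theta$ minimizes $\mathsf L_z$ on $\mathcal S$. The divergence of this measure is finite and does not depend on $z$. A sufficiently small fixed $\lambda$ therefore gives $\mathsf R_z(P)\le\min_{\mathcal M}\mathsf L_z+4/n$, and Lemma 6 applies. ∎
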